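# The Error Floor of Mismatched MAP Denoisers Beyond Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization by denoising (RED) is known to tolerate a distribution shift when the true and training priors are log-concave and their density ratio lies within $e^{\pm\varepsilon^2/2}$. We determine what any randomized algorithm can guarantee when log-concavity is dropped and the training prior is accessed through $N$ calls to its exact maximum a posteriori (MAP) denoisers. The error is the squared residual of the true RED equation in $\mathbb R^n$, in units of $(\tau\sigma\varepsilon)^2$, where $\tau$ is the regularization weight and $\sigma$ the target noise level. We assume a convex $L$-smooth data-fidelity term and an upper bound, no smaller than $n\varepsilon^2$, on the initial objective gap. Write $\kappa=1+L/\tau$.

If the calls use noise levels at most $\sigma$ and the true denoiser is $\lambda$-Lipschitz, the worst-case error in high dimension is at least of order $\min\{\lambda,\kappa(1+n/\log N)\}$. This order is attained once $N$ exceeds a polynomial threshold. Without the Lipschitz bound, a dimension-free error therefore costs exponentially many calls, and we find the exact asymptotic constant for superpolynomial $N$. Calling the same prior at the larger noise variance $(1+\tau/L)\sigma^2$ removes the obstruction: a deterministic iteration then reaches the asymptotically optimal floor $2\kappa$.

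## 1 Introduction

Recovering an image from incomplete or noisy measurements requires a prior. *Plug-and-play priors (PnP)* [2] and *regularization by denoising (RED)* [3] supply it through a denoiser that is called repeatedly inside an iterative algorithm. That denoiser is often trained on one distribution and applied to another.

Shoushtari, Liu, Hu, and Kamilov [1] followed such a shift through the *steepest descent variant of RED (SD-RED)* in two steps. Their Theorem 3 shows that two log-concave priors with density ratio within $e^{\pm\varepsilon^2/2}$ have MAP denoisers within $\sigma\varepsilon$ of each other. Their Theorem 2 turns this distance into a bound on the residual of the true RED equation, for a nonexpansive true denoiser and bounded iterates. Neither bound depends explicitly on the number $n$ of pixels.

Image priors are multimodal, and networks can be trained to realize nonconvex proximal operators [4]. It is therefore natural to ask how far this guarantee extends. The pointwise bound must fail, because a MAP estimate can jump between modes. That does not settle the question, since the global minimizers of the mismatched objective still have a dimension-free true residual (Proposition 2). An algorithm might find comparable points by smoothing or by random search.

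We prove that, in the worst case, this takes exponentially many calls at noise levels up to $\sigma$. We also determine the trade-off between the residual and the number of calls, and how it changes with the Lipschitz constant of the denoiser or with the largest noise level available.

## 2 Background

**MAP denoisers.** For a density $p=e^{-h}$ on $\mathbb R^n$, the MAP denoiser for Gaussian noise of level $s$ is
$$D_s(z)\in\operatorname*{arg\,min}_v\left\{\tfrac12\|v-z\|^2+s^2h(v)\right\},$$
with ties broken by any fixed measurable rule. We write $\hat D_s$ for the denoiser of the mismatched prior $\hat p=e^{-\hat h}$. Norms are Euclidean and logarithms are natural.

**RED.** Given a data-fidelity term $g$ and a weight $\tau>0$, RED seeks a zero of
$$G(x)=\nabla g(x)+\tau\,(x-D_\sigma(x)).$$
Mismatched SD-RED iterates $x^{k+1}=x^k-\gamma\hat G(x^k)$, where $\hat G$ uses $\hat D_\sigma$. As in Theorem 2 of [1], the quality of a point is measured by the true residual $\|G(x)\|^2$.

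**Mismatched priors.** The analysis in [1] has been extended to nonconvex PnP-ADMM [5] and to PnP proximal gradient descent [6, 7]. These bounds take the denoiser error along the trajectory as an input. They do not say whether closeness of the priors makes that error small, or what other algorithms could achieve.

**Other related work.** The closest lower bound we know is due to Jin, Liu, Ge, and Jordan [8]. They seek second-order stationary points of a smooth function from the values of a uniformly close one. Up to logarithms, polynomially many queries tolerate a perturbation $n$ times smaller than unlimited queries do. The convex case is treated in [9]. A MAP denoiser is a different oracle, since each call solves a global minimization, and with it a fixed Lipschitz constant costs no dimension factor (Theorem 1(b)). Dimension-dependent barriers also arise in nonsmooth optimization [10] and in approximating radii of convex bodies [11].

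Several of our tools are classical. The hard instances use random covering in the spirit of rate–distortion theory [12], together with Lasry–Lions smoothing [13]. The upper bounds use a forward–backward envelope [14], and the observation that stationarity for a longer proximal step is a stronger property [14, 15]. The random-sign step in Theorem 4 is a standard way to leave a saddle point [16].

**Our contributions.** The main results are the lower bounds in Theorems 1 and 2. They apply to all adaptive randomized algorithms with unlimited computation between calls, and they are matched in the ranges stated. Theorems 3 and 4 give two ways around them.

## 3 Theoretical Analysis

Fix $\sigma,\tau,L,\varepsilon,\Delta>0$ and put $\kappa=1+L/\tau$.

**Assumption 1.** *The function $g$ is convex and $\nabla g$ is $L$-Lipschitz.*

**Assumption 2.** *The probability densities $p$ and $\hat p$ are positive, continuous, and bounded, with $e^{-\varepsilon^2/2}\le p/\hat p\le e^{\varepsilon^2/2}$.*

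These are the data-fidelity and density-ratio conditions of [1], without log-concavity.

**Assumption 3.** *The function*
$$E(x,v)=\frac{g(x)}{\tau\sigma^2}+\frac{\|x-v\|^2}{2\sigma^2}+\hat h(v)$$
*satisfies $E(0,0)-\inf E\le\Delta$.*

This is the usual initial-gap condition of nonconvex optimization. The lower bounds need $\Delta\ge n\varepsilon^2$, that is, an allowance of $\varepsilon^2$ per pixel.

**Assumption 4.** *The true denoiser $D_\sigma$ is $\lambda$-Lipschitz, where $0<\lambda\le\infty$.*

The range in [1] is $\lambda\le1$. The value $\lambda=\infty$ imposes no condition.

An *algorithm* knows $g$ and all the constants. It makes at most $N$ adaptive, possibly random, calls $(z,s)\mapsto\hat D_s(z)$ with $s^2\le\theta\sigma^2$, and then outputs a point $x$. The *floor* $\mathcal F(N,\theta,\lambda)$ is the infimum of all $A$ for which some algorithm achieves
$$\mathbb P\left(\|G(x)\|^2\le A\,(\tau\sigma\varepsilon)^2\right)\ge\tfrac34$$
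on every instance satisfying Assumptions 1–4. Put $N_0=2000\,n^3\Delta/\varepsilon^2$.

The first result concerns calls at or below the target noise level.

**Theorem 1.** *Let $n\ge1000$, $\Delta\ge n\varepsilon^2$, $N\ge2$, and*
$$K=\min\left\{\lambda,\ \kappa\left(1+\frac n{\log N}\right)\right\}.$$

*(a) There is an absolute constant $c_0>0$ such that $\mathcal F(N,1,\lambda)\ge c_0K$. This holds even when $g(x)=\frac L2\|x\|^2$ and $\hat D_\sigma$ is also $\lambda$-Lipschitz.*

*(b) Suppose $N\ge\kappa\Delta/(\lambda\varepsilon^2)$. Run SD-RED from $0$ with $\gamma=1/(L+\tau)$ for $N$ calls, and return the queried iterate with the smallest $\|\hat G\|$. Then $\|G(x)\|^2\le8\lambda(\tau\sigma\varepsilon)^2$. If also $N\ge N_0^2$, then $\mathcal F(N,1,\lambda)\le8K$.*

Appendix 5.1 contains the proof. For these budgets, SD-RED is optimal up to a constant whenever $\lambda\le\kappa(1+n/\log N)$. The nonexpansiveness assumed in [1] can thus be relaxed, but in this range every algorithm pays in proportion to $\lambda$.

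Without a Lipschitz bound we can identify the leading constant, and we can also allow larger noise levels. For $Q>1$ define
$$\Psi_\theta(Q)=\frac{2\kappa}{1-\beta\,Q^{-2/n}},\qquad \beta=\max\left\{0,\ 1-\kappa\left(1-\frac1\theta\right)\right\}.$$

**Theorem 2.** *Let $\theta\ge1$ and $\Delta\ge n\varepsilon^2$. Then*
$$\left(1-\frac6n\right)\Psi_\theta(20N)\ \le\ \mathcal F(N,\theta,\infty)\ \le\ \left(1+\frac1n\right)\Psi_\theta\!\left(\frac N{N_0}\right).$$
*The lower bound holds for every $N\ge1$, and the upper bound for $N>N_0$.*

Appendix 5.2 contains the proof. Concavity of $t\mapsto1-\beta e^{-t}$ gives $\Psi_\theta(Q^\alpha)\le\Psi_\theta(Q)/\alpha$ for $0<\alpha\le1$. Hence
$$\mathcal F(N,\theta,\infty)=(1+o(1))\,\Psi_\theta(N)\quad\text{when }n\to\infty\text{ and }\frac{\log N}{\log N_0}\to\infty.$$
For $\theta=1$, the lower bound gives
$$\mathcal F(N,1,\infty)\ge\frac{\kappa(n-6)}{\log(20N)}.\tag{1}$$
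A guarantee of $C\kappa$ therefore needs at least $e^{(n-6)/C}/20$ calls.

The coefficient $\beta$ vanishes at $\theta=1+\tau/L$. This suggests using the mismatched denoiser at a higher noise level than the one in the target equation.

**Theorem 3.** *Under Assumptions 1–3, let $1<\theta\le1+\tau/L$ and $v^0=0$, and iterate*
$$x^k=\operatorname{prox}_{g/\tau}(v^k),\qquad v^{k+1}=\hat D_{\sigma\sqrt\theta}\left(v^k+\theta(x^k-v^k)\right).$$
*Then, for every $t\ge1$,*
$$\frac1t\sum_{k=0}^{t-1}\|G(x^k)\|^2\le\frac{2\theta}{\theta-1}\,\tau^2\sigma^2\left(\varepsilon^2+\frac\Delta t\right).$$

Appendix 5.3 contains the proof. The residual $G$ is still the one at level $\sigma$. At $\theta=1+\tau/L$ the prefactor is $2\kappa$. By Theorem 2, no number of calls at any noise level brings the floor below $(1-6/n)2\kappa$.

For example, take $n=256^2$, $\Delta=n\varepsilon^2$, and $10^4$ calls. The lower bound (1) exceeds $5000\kappa$. With $\theta=1+\tau/L$, Theorem 3 gives an average below $16\kappa$ in the same units.

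The last result shows that the lower bounds do not carry over to *minimum mean squared error (MMSE)* denoisers when Jacobians are available.

**Theorem 4.** *Under Assumptions 1–2, let $D_\sigma$ and $\hat D_\sigma$ be the MMSE denoisers, also in the definition of $G$. Suppose that*
$$\hat f=\frac{g}{\tau\sigma^2}-\log\left(\hat p*\mathcal N(0,\sigma^2I)\right)$$
*satisfies $\hat f(0)-\inf\hat f\le\Delta$. Put $\nu=\sinh(\varepsilon^2/2)$. A randomized algorithm evaluates $\hat D_\sigma$ and its Jacobian at no more than $1+\Delta\max\{25,2/\nu^2\}$ points in expectation, and returns $x$ with*
$$\|G(x)\|\le(1+\sqrt2)\,\tau\sigma\nu\sqrt\kappa.$$

Appendix 5.4 contains the proof. The MAP lower bounds remain valid when Jacobians are supplied (see the remark after Proposition 1), so the difference lies in the estimators themselves.

## 4 Conclusion

Without log-concavity or a Lipschitz bound, close priors do not give a dimension-free RED residual with subexponentially many MAP calls at the target noise level. The reason is that a mode can be almost always invisible to the mismatched denoiser and still win under the true prior. Raising the noise level exposes such modes.

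These are worst-case statements about residuals. The hard priors are artificial, and we make no claim about reconstruction error on natural images. The sharp constant for finite $\lambda$ remains open.

## 5 Appendix

Rescale space by $\sigma$ and replace $g$ by $g(\sigma\,\cdot)/(\tau\sigma^2)$. This divides $G$ by $\tau\sigma$ and preserves $\kappa,\lambda,\theta,\varepsilon,\Delta$. We may therefore assume that $\sigma=\tau=1$ and $L=\kappa-1$.

Both lower bounds perturb a common base prior at random. Fix $c>1/\kappa$ and $\omega,\rho>0$, and put $b=(c-1+1/\theta)_+$. A *hidden pair* is a random pair of continuous functions $\chi,\hat\chi$ on $\mathbb R^n$, with joint law invariant under translations and under $v\mapsto-v$, such that:

- **(H1)** $0\le\hat\chi\le\Delta$ and $0\le\chi-\hat\chi\le\omega$.
- **(H2)** With probability at least $1-1/(10N)$, either $\hat\chi\equiv0$, or $\hat\chi(v)<\frac b2\|v\|^2$ for all $v\ne0$.
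- **(H3)** With probability at least $3/4$, the function $\frac c2\|v\|^2-\chi(v)$ has a unique minimizer, and its norm is at least $\rho$.

Condition (H2) hides the perturbation from a call, while (H3) makes it move the true denoiser. Proposition 1 in Appendix 5.5 converts a hidden pair into the bound $\mathcal F\ge\rho^2/\varepsilon^2$. Proposition 2 there supplies the inequality behind the upper bounds of Theorems 2 and 3.

### 5.1 Proof of Theorem 1

**Construction.** Put
$$k=\min\big\{n,\ \max\{1000,\lceil\log(10N)\rceil\}\big\},\qquad d=\lfloor n/k\rfloor,$$
$$c=\max\left\{\frac{d+1}\lambda,\frac2\kappa\right\},\qquad c'=\frac{cd}{d+1},\qquad\omega=\frac{\varepsilon^2}2.$$
Since $\theta=1$, we have $b=c$. Define $r$ and $R$ by $\omega=4kc'r^2/d$ and $r=(1+1/d)R$.

Split the first $kd$ coordinates into $k$ blocks of size $d$. In block $j$, take an independent homogeneous Poisson process $\Pi_j\subset\mathbb R^d$ with mean count $1/8$ in a ball of radius $R$. Set
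$$\xi_j(w_j)=\frac{c'}2\left(r^2-\operatorname{dist}(w_j,\Pi_j)^2\right)_+,\qquad\xi(w)=\sum_{j=1}^k\xi_j(w_j),$$
$$\chi(v)=\inf_w\left\{\xi(w)+\frac{c'}2\|v-w\|^2\right\},\qquad\hat\chi(v)=\inf_w\left\{(\xi(w)-\omega)_++\frac{c'}2\|v-w\|^2\right\}.$$
The required invariances are inherited from the Poisson processes. Since $0\le\xi\le\omega d/8\le\Delta$, condition (H1) holds.

The function $\frac{c'}2\|v\|^2-\chi(v)$ is finite and is a supremum of affine functions, so it is convex and continuous. Thus $\frac c2\|v\|^2-\chi(v)$ is strongly convex with modulus $c-c'=c/(d+1)\ge1/\lambda$. The same holds for $\hat\chi$.

**Verification of (H2).** If $\xi(0)<\omega$, the choice $w=0$ gives $\hat\chi(v)\le\frac{c'}2\|v\|^2$, which suffices. This always happens when $k=n$, since then $d=1$.

Otherwise $k\ge\log(10N)$. The independent variables $Y_j=d\,\xi_j(0)/(c'r^2)$ satisfy, for $y\ge0$,
$$\mathbb P(Y_j>y)\le\frac18\left(1+\frac1d\right)^d\left(1-\frac{2y}d\right)_+^{d/2}\le e^{-y}.$$
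Hence $\mathbb E e^{Y_j/2}\le2$, and
$$\mathbb P(\xi(0)\ge\omega)=\mathbb P\Big(\sum_jY_j\ge4k\Big)\le(2e^{-2})^k\le e^{-k}\le\frac1{10N}.$$

**Verification of (H3).** Call block $j$ *good* if $\Pi_j$ has exactly one point $\pi$ of norm at most $(1+2/d)R$, and this point satisfies $R/2\le\|\pi\|\le R$. The probability of this event is
$$\tfrac18(1-2^{-d})\exp\left(-\tfrac18(1+2/d)^d\right)\ge\frac1{16e}>\frac1{50}.$$
Since $k\ge1000$, Chebyshev's inequality shows that at least $k/100$ blocks are good with probability at least $4/5$.

The function $\chi$ separates as $\sum_j\chi_j(v_j)$. We claim that in a good block the minimizer of $\frac c2\|v\|^2-\chi_j(v)$ is $\pi$.

Put $w^\circ=-\pi/d$. Then $\|\pi-w^\circ\|\le r$, while every other point of $\Pi_j$ is farther than $r$ from $w^\circ$. Using $w^\circ$ in the infimum gives
$$\chi_j(v)\le\frac{c'}2\left(r^2-\|\pi-w^\circ\|^2+\|v-w^\circ\|^2\right).$$
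Equality holds at $v=\pi$, because $\xi_j(w)+\frac{c'}2\|\pi-w\|^2\ge\frac{c'}2r^2$ for every $w$. Also, $\pi$ minimizes the convex quadratic $\frac c2\|v\|^2-\frac{c'}2\|v-w^\circ\|^2$, because $c\pi=c'(\pi-w^\circ)$. This proves the claim.

The full minimizer is unique by strong convexity. Thus (H3) holds with
$$\rho^2=\frac{kR^2}{400}=\frac{\omega d^2}{1600\,c\,(d+1)}\ge\frac{\varepsilon^2}{12800}\min\left\{\lambda,\frac{\kappa(d+1)}2\right\}.$$
Finally, $d+1\ge\max\{2,n/k\}$, and $k$ is at most an absolute multiple of $\log N$. Proposition 1(a) gives part (a).

**Upper bounds.** Suppose $\lambda<\infty$. The convex function
$$\psi(z)=\max_v\left\{\langle z,v\rangle-\tfrac12\|v\|^2-h(v)\right\}$$
has the continuous subgradient selection $D_1$, so $\nabla\psi=D_1$. By Assumption 2, $\hat D_1(z)$ attains this maximum up to $\varepsilon^2$. Therefore, for all $w$,
$$\langle\hat D_1(z),w\rangle-\varepsilon^2\le\psi(z+w)-\psi(z)\le\langle D_1(z),w\rangle+\frac\lambda2\|w\|^2.$$
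Optimizing over $w$ gives $\|\hat D_1(z)-D_1(z)\|^2\le2\lambda\varepsilon^2$.

The function $E(\cdot,\hat D_1(x))$ is $\kappa$-smooth and has gradient $\hat G(x)$ at $x$. Each SD-RED step thus lowers $\min_vE(x,v)$ by at least $\|\hat G(x)\|^2/(2\kappa)$. The returned iterate satisfies
$$\|G(x)\|\le\sqrt{2\kappa\Delta/N}+\varepsilon\sqrt{2\lambda}\le\varepsilon\sqrt{8\lambda}.$$

For any $\lambda\le\infty$ and $N\ge N_0^2$, Theorem 2 gives
$$\mathcal F(N,1,\lambda)\le2\Psi_1(\sqrt N)\le4\kappa(1+n/\log N).$$
Together these two bounds prove part (b). ∎

### 5.2 Proof of Theorem 2

**Lower bound.** Take $c\in(1/\kappa,1)$, and note that $0\le b\le c$. Put
$$\omega=\varepsilon^2,\qquad q=(20N)^{-2/n},\qquad R^2=\frac{2\omega}{c-bq},\qquad\hat R^2=qR^2.$$
Let $\Pi\subset\mathbb R^n$ be a homogeneous Poisson process with mean count $2$ in a ball of radius $R$. Define
$$\chi(v)=\left(\frac c2R^2-cR\operatorname{dist}(v,\Pi)\right)_+,\qquad\hat\chi(v)=\left(\frac b2\hat R^2-cR\operatorname{dist}(v,\Pi)\right)_+.$$
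The two heights differ by $\omega$, and
$$\frac b2\hat R^2\le\frac{\omega q}{1-q}\le\frac{\omega n}{2\log(20N)}\le\Delta.$$
So (H1) holds.

If $0<\alpha\le c$ and $0\le t\le\min\{R,\operatorname{dist}(0,\Pi)\}$, then
$$\frac\alpha2\|v\|^2+cR\operatorname{dist}(v,\Pi)\ge\frac\alpha2t^2,\tag{2}$$
with equality only when $v\in\Pi$ and $\|v\|=t$. This is immediate for $\|v\|\ge t$. For $\|v\|<t$, use $\operatorname{dist}(v,\Pi)\ge t-\|v\|$ and $cR>\alpha(t+\|v\|)/2$.

If $b=0$, then $\hat\chi\equiv0$ and (H2) holds. If $b>0$, the closed ball of radius $\hat R$ about $0$ misses $\Pi$ with probability at least $1-2q^{n/2}=1-1/(10N)$. On that event, (2) with $\alpha=b$ and $t=\hat R$ gives (H2).

Let $\pi$ be the point of $\Pi$ nearest to $0$, which is almost surely unique. Then
$$\mathbb P\left(20^{-1/n}R\le\|\pi\|<R\right)=e^{-1/10}-e^{-2}>\frac34.$$
On this event, $\frac c2\|v\|^2-\chi(v)$ is negative at $\pi$ and nonnegative wherever $\chi=0$. By (2) with $\alpha=c$ and $t=\|\pi\|$, its unique minimizer is $\pi$. So (H3) holds with $\rho^2=20^{-2/n}R^2\ge(1-6/n)R^2$.

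Apply Proposition 1(b) and let $c\downarrow1/\kappa$. Then $b\to\beta/\kappa$ and $R^2/\varepsilon^2\to\Psi_\theta(20N)$, which gives the lower bound.

**The algorithm.** We may assume $\theta\le1+\tau/L$, since $\Psi_\theta$ does not change beyond that value. We now use the notation of Proposition 2, in which $c=1/\kappa$ and $b=\beta/\kappa$. Put
$$Q=\frac N{N_0},\quad s=Q^{-1/n},\quad r^2=\left(1+\frac1n\right)\frac{2\varepsilon^2}{c-bs^2},\quad T=r\sqrt{1-s^2},\quad m=16n,\quad\eta=\frac Tm.$$
Since $b\le c$, we have $bT^2\le4\varepsilon^2$. The target is $\|G(x)\|\le r$.

The algorithm starts at $v=0$ and proceeds in rounds. In each round it draws $\lceil2nQ\rceil$ independent uniform unit vectors $e$. For each $e$ and $0\le i\le m$ it computes
$$u_i=v+i\eta e,\qquad w_i=P_v(u_i),\qquad\delta_i=b\langle u_i-w_i,e\rangle.$$
The candidates are $w_0$ and the endpoints $w_m$, with respective scores
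$$S_0=-\frac b2\|w_0-v\|^2,\qquad S(e)=\sum_{i=0}^m\left(\eta\delta_i+\frac{b\eta^2}2\right).$$
The next point $v^+$ is a candidate with the lowest score. After $t=\lceil32n\Delta/\varepsilon^2\rceil$ rounds, the algorithm picks a round uniformly at random and outputs $X(v)$ for that round's starting point $v$. The number of calls is at most
$$t\left(1+m\lceil2nQ\rceil\right)\le33\cdot49\,n^3Q\,\Delta/\varepsilon^2\le N.$$

**The scores control the objective.** Write $\phi_i=\Phi_v(u_i)$, and extend $u_i$ to all integers $i$. Then $\phi_0\le F(v)$, and
$$M_v(w_i)+\frac b2\|w_i-u_{i\pm1}\|^2=\phi_i\pm\eta\delta_i+\frac{b\eta^2}2.\tag{3}$$
The left side is at least $\phi_{i\pm1}$ and at least $F(w_i)$.

Summing (3) with the plus sign gives $F(w_m)\le\phi_0+S(e)$. Also $F(w_0)\le M_v(w_0)=\phi_0+S_0$. Hence, for every sampled $e$,
$$F(v^+)\le\phi_0+\min\{S_0,S(e)\}\le F(v).\tag{4}$$

The minus sign in (3) gives $\eta\delta_i\le\phi_i-\phi_{i-1}+b\eta^2/2$ for $i\ge1$. Young's inequality gives $\eta\delta_0\le-S_0+b\eta^2/2$. Therefore
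$$S_0+S(e)\le\phi_m-\phi_0+(m+1)b\eta^2\le\phi_m-\phi_0+\frac{\varepsilon^2}{2n}.\tag{5}$$

**Progress.** Call a round *bad* if $\varrho=\|G(X(v))\|=\|v^*-v\|$ exceeds $r$. Suppose that in a bad round some sampled direction satisfies
$$\langle e,v^*-v\rangle\ge\varrho\sqrt{1-s^2}.\tag{6}$$
Use $v^*$ in the minimum that defines $\phi_m$. Inequality (7) below gives
$$\phi_m\le F(v)+\varepsilon^2-\frac c2\varrho^2+\frac b2\left(\varrho^2-2(1-s^2)\varrho r+(1-s^2)r^2\right).$$
Since $b\le c$, the right side is nonincreasing in $\varrho$. At $\varrho=r$ it equals $F(v)-\varepsilon^2/n$. By (4) and (5),
$$F(v^+)\le\frac{\phi_0+\phi_m}2+\frac{\varepsilon^2}{4n}\le F(v)-\frac{\varepsilon^2}{4n}.$$

Let $V_n$ denote the volume of the unit ball. The cap (6) projects onto an $(n-1)$-dimensional ball of radius $s$, so its probability is at least
$$\frac{V_{n-1}s^{n-1}}{nV_n}\ge\frac1{2nQ}.$$
A bad round therefore samples such a direction with probability at least $1/2$. The total decrease of $F$ is at most $\Delta$, so the expected number of bad rounds is at most $8n\Delta/\varepsilon^2\le t/4$. The output comes from a bad round with probability at most $1/4$. ∎

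### 5.3 Proof of Theorem 3

In the notation of Proposition 2, $x^k=X(v^k)$ and $v^{k+1}=P_{v^k}(v^k)$. Comparing this minimizer with $v^*=D_1(x^k)$ and using (7), we get
$$F(v^{k+1})\le M_{v^k}(v^*)+\frac b2\|v^*-v^k\|^2\le F(v^k)+\varepsilon^2-\frac{c-b}2\|G(x^k)\|^2.$$
Here $c-b=1-1/\theta$. Sum over $k<t$ and use $F(0)-\inf F\le\Delta$. ∎

### 5.4 Proof of Theorem 4

Up to a constant, $\hat f=g+\frac12\|\cdot\|^2-\Lambda$, where
$$\Lambda(x)=\log\int e^{\langle x,v\rangle-\|v\|^2/2}\,\hat p(v)\,dv.$$
The function $\Lambda$ is convex, its gradient is $\hat D_1$, and its Hessian $C(x)$ is the covariance of the mismatched posterior. Starting from $0$, repeat the first of the following steps that applies.

1. If $\|\hat G(x)\|>\nu\sqrt\kappa$, move to $x-\hat G(x)/\kappa$.
2. If $C(x)$ has a unit eigenvector $e$ with eigenvalue above $2\kappa$, move to $x\pm e/\sqrt\kappa$ with a fair random sign.
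3. Otherwise stop.

Step 1 lowers $\hat f$ by at least $\nu^2/2$. For step 2, let $w=e/\sqrt\kappa$, and let $V,V'$ be independent samples from the mismatched posterior. Then
$$\Lambda(x+w)+\Lambda(x-w)-2\Lambda(x)=\log\mathbb E\cosh\langle w,V-V'\rangle\ge\log\left(1+\langle w,C(x)w\rangle\right)\ge\log3.$$
Since $g+\frac12\|\cdot\|^2$ is $\kappa$-smooth, the expected decrease is at least $(\log3-1)/2>1/25$. The bound on the expected number of moves follows.

The ratio of the true posterior to the mismatched one has mean $1$ under the latter. Its values lie in an interval $[\alpha,\alpha e^{\varepsilon^2}]$, so its variance is at most $(\alpha e^{\varepsilon^2}-1)(1-\alpha)\le\nu^2$. At termination $C(x)\preceq2\kappa I$, and the Cauchy–Schwarz inequality gives $\|D_1(x)-\hat D_1(x)\|\le\nu\sqrt{2\kappa}$. Adding $\|\hat G(x)\|\le\nu\sqrt\kappa$ completes the proof. ∎

### 5.5 Useful results for the main theorems

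**Proposition 1.** *Suppose a hidden pair exists, and either*

*(a) $\omega=\varepsilon^2/2$, or*

*(b) $\omega=\varepsilon^2$ and $c<1$.*

*Then $\mathcal F(N,\theta,\infty)\ge\rho^2/\varepsilon^2$, already for $g=\frac L2\|\cdot\|^2$. In case (a), if $\frac c2\|\cdot\|^2-\chi$ and $\frac c2\|\cdot\|^2-\hat\chi$ are always $1/\lambda$-strongly convex, the bound holds on instances where $D_1$ and $\hat D_1$ are both $\lambda$-Lipschitz.*

*Proof.* Put
$$\mu=\kappa c-1>0,\qquad\ell=\sqrt{2(\Delta+\omega)/c},\qquad B_1=\ell+\frac{\rho+\ell}\mu.$$
For a deterministic $B\ge B_1+1$, define
$$h_0(v)=\frac{c-1}2\|v\|^2+(\|v\|-B)_+^2,\qquad\hat p\propto e^{-h_0+\hat\chi},\qquad p\propto e^{-h_0+\tilde\chi}.$$
The continuous function $\tilde\chi$, chosen next, takes values in $[0,\Delta+\omega]$ and equals $\chi$ on $\{\|v\|\le B_1\}$. Both densities are then well defined, positive, continuous, and bounded.

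*The density ratio.* In case (a), take $\tilde\chi=\chi$. By (H1), $|\log(p/\hat p)|\le\omega=\varepsilon^2/2$. Under the additional convexity hypothesis, both denoising objectives at level $1$ are $1/\lambda$-strongly convex, so both denoisers are $\lambda$-Lipschitz.

In case (b), we adjust the normalization far from the origin. Let $\varphi:\mathbb R^n\to[0,1]$ be continuous, equal to $0$ for $\|v\|\le B_1$, and equal to $1$ for $\|v\|\ge B_1+1$. For $0\le y\le\omega$, put
$$\zeta_y=(1-\varphi)(\chi-\hat\chi)+\varphi y\in[0,\omega].$$
Since $c<1$, we have $\int e^{-h_0}\to\infty$ as $B\to\infty$. The $\hat p$-mass of $\{\|v\|\le B_1+1\}$ therefore tends to $0$, uniformly over all realizations. For large $B$, the integral $\int\hat p\,e^{\zeta_y-\omega/2}$ is below $1$ at $y=0$ and above $1$ at $y=\omega$. Choose $y$ so that it equals $1$, and set $\tilde\chi=\hat\chi+\zeta_y$. Then $p/\hat p=e^{\zeta_y-\omega/2}$, so Assumption 2 holds.

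*The initial gap.* Omit the normalizing constant of $\hat p$ from $E$. Then $E(0,0)\le0$, and
$$\min_xE(x,v)\ge\tfrac12(c-1/\kappa)\|v\|^2-\Delta\ge-\Delta.$$
So Assumption 3 holds.

*The calls reveal nothing.* Fix the algorithm's random seed and run it with the MAP denoisers of $h_0$. Its queries, the answers $u_1,\dots,u_N$, and its output $x$ do not depend on the hidden pair.

If $\hat\chi\equiv0$, use the same denoisers for $\hat p$. Otherwise, suppose that $\hat\chi(u_i+w)<\frac b2\|w\|^2$ for all $w\ne0$. Then $b>0$, and the $i$th base objective $\|v-z\|^2/(2s^2)+h_0(v)$ is $b$-strongly convex. So $u_i$ remains its unique minimizer after $\hat\chi$ is subtracted.

By translation invariance, (H2), and a union bound, the run with $\hat p$ coincides with the base run with probability at least $9/10$.

*The base output has a large true residual.* The function $J(v)=\frac12\|v-x\|^2+h_0(v)$ is $c$-strongly convex. Let $u$ be its minimizer. The optimality condition gives $x=\alpha u$ with $\alpha\ge c$, so $\|\kappa x-u\|\ge\mu\|u\|$. Since $0\le\tilde\chi\le\Delta+\omega$, every minimizer of $J-\tilde\chi$ lies within $\ell$ of $u$. Thus
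$$G(x)=(\kappa x-u)-w,\qquad w=D_1(x)-u,\qquad\|w\|\le\ell.$$
If $\mu\|u\|\ge\rho+\ell$, then $\|G(x)\|\ge\rho$ for every realization.

Otherwise, the ball of radius $\ell$ about $u$ lies in $\{\|v\|\le B_1\}$. On that ball,
$$(J-\tilde\chi)(u+w)=J(u)+\frac c2\|w\|^2-\chi(u+w).$$
All global minimizers of the right side also satisfy $\|w\|\le\ell$, so the two sides have the same minimizers. By translation invariance and (H3), the minimizer is unique and has norm at least $\rho$ with probability at least $3/4$. By reflection invariance, it also satisfies $\langle\kappa x-u,w\rangle\le0$ on an event of probability at least $3/8$. On that event $\|G(x)\|\ge\rho$.

For each seed, the actual output therefore has residual at least $\rho$ with probability at least $3/8-1/10>1/4$. Averaging over the seed gives a fixed instance on which the algorithm fails with probability above $1/4$. ∎

*Remark.* In both constructions, the event used to verify (H2) persists under small translations. When $b>0$, the base answers also depend continuously on the query. The two oracles thus agree on a neighborhood of each query, and the lower bounds survive if each call also returns any available derivatives of $\hat D_s$.

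**Proposition 2.** *Under Assumptions 1–3, let $1\le\theta\le1+1/L$. Put $c=1/\kappa$, $a=1-c$, and $b=1/\theta-a\in[0,c]$. Define $X(v)=\operatorname{prox}_g(v)$, $\bar g(v)=\min_x\{g(x)+\frac12\|x-v\|^2\}$, $F=\bar g+\hat h$, and*
$$M_v(w)=\bar g(v)+\langle v-X(v),w-v\rangle+\frac a2\|w-v\|^2+\hat h(w),$$
$$\Phi_v(u)=\min_w\left\{M_v(w)+\frac b2\|w-u\|^2\right\}.$$

*(a) We have $M_v\ge F$, $M_v(v)=F(v)$, and $F(0)-\inf F\le\Delta$.*

*(b) One denoiser call returns a minimizer in the definition of $\Phi_v(u)$, namely*
$$P_v(u)=\hat D_{\sqrt\theta}\big(v+\theta(X(v)-v)+\theta b(u-v)\big).$$

*(c) With $v^*=D_1(X(v))$, we have $G(X(v))=v-v^*$ and*
$$M_v(v^*)\le F(v)+\varepsilon^2-\frac c2\|G(X(v))\|^2.\tag{7}$$
*In particular, $\|G(X(v))\|^2\le2\kappa\varepsilon^2$ at every global minimizer $v$ of $F$.*

*Proof.* Write $x=X(v)$, so that $\nabla g(x)=v-x$.

For (a), test the minimum defining $\bar g(w)$ at $x+(w-v)/\kappa$, and use that $g$ is $(\kappa-1)$-smooth. This gives
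$$\bar g(w)\le\bar g(v)+\langle v-x,w-v\rangle+\frac a2\|w-v\|^2,$$
so $M_v\ge F$. The gap bound follows from $F(v)=\min_{x'}E(x',v)$.

Part (b) follows by completing the square, using $a+b=1/\theta$.

For (c), note that $G(x)=\nabla g(x)+x-v^*=v-v^*$. Since $v^*$ is a MAP estimate for $p$ and $|h-\hat h|\le\varepsilon^2/2$,
$$\tfrac12\|v^*-x\|^2+\hat h(v^*)\le\tfrac12\|v-x\|^2+\hat h(v)+\varepsilon^2.$$
Expanding the square on the left around $v$ and using $a=1-c$ gives (7). The last claim follows from $M_v(v^*)\ge\inf F$. ∎
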